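# Output-Sensitive Reasoning for Strict Partial Orders: Closure Updates in Subquadratic Worst-Case Time

Claude

*Autonomous unpublished manuscript*

## Abstract

One new label of a strict partial order can determine many others. Liang et al. (2018) gave a formula for the resulting closure, which they evaluate in time cubic in the number of known labels. Incremental transitive closure algorithms are faster, but on $n$ elements they can spend $\Theta(n^2)$ time on a label with only $O(n)$ consequences. We break this quadratic bound. Our deterministic reasoning module processes a label with $\Delta$ consequences in worst-case time $\tilde O(\min\{n\Delta,\ n^{0.684}(n+\Delta)\})$. Other parameter choices give $O(n^{1.652})$ time for $\Delta=O(n)$, and truly subquadratic time for all $\Delta\le n^{3/2-\varepsilon}$. The same bounds hold for the explicit transitive closure of a digraph under edge insertions. Two reductions give evidence that fast matrix multiplication is necessary and that the result cannot extend to withdrawing labels.

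## 1 Introduction

An active learner of a strict partial order asks an oracle about ordered pairs, and each answer may settle further pairs by transitivity and asymmetry. Liang et al. (2018) built a learning framework around this observation. Their main theorem describes the deductive closure obtained when one label joins a closed set $H$ of positive and negative labels, and they bound the time to evaluate it by $O(|H|^3)$. Since the next question depends on the closure, the time spent on each individual answer matters. This leads to the following problem.

**Problem.** Maintain an explicit table of a closed label set $H$ on $n$ elements. Given an unlabeled pair and a label for it, a *preview* lists the $\Delta\ge1$ pairs that would enter the closure, with their labels. A *commit* lists them and also adds them to $H$. Minimize the worst-case time of one operation as a function of $n$ and $\Delta$.

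Even with positive labels only, this is incremental transitive closure. Ibaraki and Katoh (1983) solved that problem in $O(n^3)$ total time, and Italiano (1986) in $O(n)$ amortized time per edge. A polynomial improvement of the total would speed up online matrix-vector multiplication (Henzinger et al., 2015). For a single insertion, the best output-sensitive bound we know is $O(n+\min\{n,\Delta\}^2)$, obtained by scanning the affected rows and columns. It is quadratic as soon as $\Delta$ reaches $n$.

Subquadratic worst-case updates are known when reachability is stored *implicitly* (Demetrescu and Italiano, 2001; Sankowski, 2004; van den Brand et al., 2019; Karczmarz et al., 2022; Alman et al., 2026). These structures answer questions about a given pair, but do not list the pairs that changed. Goranci et al. (2025) keep a prescribed set of entries explicit, at an additional cost linear in its size. In our problem that set may have $\Theta(n^2)$ members. On the logical side, Stein et al. (2026, Proposition 2) characterize the closure of a fixed set of positive and negative constraints on a preorder.

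Several of our tools come from earlier work. Combining an old reachability matrix with a few recent edges is standard in the papers above, and the incremental structure of Karczmarz et al. (2022) is closest to ours. Sparse recovery inside a matrix product appears in Iwen and Spencer (2009), and our split into light and heavy cases resembles the triangle listing of Björklund et al. (2014). We also use background rebuilding (Overmars, 1983). The new step is to obtain exact sketches of a label's consequences from outdated products, so that recently deduced pairs cancel and need not be decoded again.

This paper makes three contributions. First, we give what is, to our knowledge, the first module whose worst-case time is truly subquadratic for every label with $O(n)$ consequences. The guarantee extends to $n^{3/2-\varepsilon}$ consequences and assumes nothing about the other labels. Second, we compute the query scores of Liang et al. for all candidate pairs with a constant number of matrix products. Third, we prove conditional limits on such modules. Table 1 compares the running times.

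| Method | One label with $\Delta=\Theta(n)$, when $H$ has $\Theta(n^2)$ pairs |
|---|---|
| Bound of Liang et al. (2018) | $O(n^6)$ |
| Scanning, or Italiano (1986), via Proposition 1 | $O(n^2)$ |
| This paper | $O(n^{1.652})$ |

*Table 1: Worst-case time to update the closure.*

## 2 Output-Sensitive Reasoning of a Strict Order

### 2.1 Preliminary

We use a word RAM with $O(\log n)$-bit words, and $\tilde O$ hides polylogarithmic factors. Let $G$ be a strict order, that is, an irreflexive transitive relation, on a set $V$ of size $n$. For a set $H$ of ordered pairs of distinct elements, put $H^+=H\cap G$ and $H^-=H\setminus G$. All proofs are in the supplemental material.

**Definition 1 (Closure; Liang et al., 2018).** The set $H$ is *closed* if

1. $(a,b),(b,c)\in H^+$ implies $(a,c)\in H^+$;
2. $(a,b)\in H^+$ and $(a,c)\in H^-$ imply $(b,c)\in H^-$;
3. $(b,c)\in H^+$ and $(a,c)\in H^-$ imply $(a,b)\in H^-$;
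4. $(a,b)\in H^+$ implies $(b,a)\in H^-$.

The *closure* of a set is its smallest closed superset.

**Definition 2 (Ancestors and Descendants).** Write $u\preceq v$ if $u=v$ or $(u,v)\in H^+$. Write $u\nrightarrow v$ if $u=v$ or $(u,v)\in H^-$. Define
$$A_a=\{u:u\preceq a\},\qquad D_a=\{v:a\preceq v\},$$
$$A_a^-=\{u:u\nrightarrow a\},\qquad D_a^-=\{v:a\nrightarrow v\}.$$

**Definition 3 (Two-Layer Relation).** Take two copies $v^1,v^2$ of each $v\in V$, and set
$$R_H=\{(u^i,v^i):v\preceq u,\ i=1,2\}\ \cup\ \{(u^1,v^2):u\nrightarrow v\}.$$

**Proposition 1.** *$H$ is closed if and only if $R_H$ is transitive.*

Negative labels can therefore be handled by ordinary reachability.

### 2.2 Reasoning Module for Closure Updates

We first shorten the closure formula. The next statement is an elementary one-step counterpart of the characterization of Stein et al. (2026).

**Proposition 2.** *Let $H$ be closed, and let $(a,b)\notin H$ with $a\ne b$. Either label for $(a,b)$ is realized by some strict order that agrees with the labels of $H$. The pairs entering the closure are the unlabeled pairs of distinct elements in the following rectangles.*

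*(i) For a negative label: $D_a\times A_b$, labeled negative.*

*(ii) For a positive label: $A_a\times D_b$, labeled positive, and $(D_b\times D_a^-)\cup(A_b^-\times A_a)$, labeled negative.*

Scanning these rectangles takes $O(|H|+\Delta)$ time. In particular, the set $O_{(a,b)}$ responsible for the cubic bound of Liang et al. need not be computed. The remaining difficulty is that almost every cell of a rectangle may already be labeled. Our main theorem avoids inspecting all of these cells.

Let $\omega(\sigma)$ be the exponent of multiplying an $n\times n^\sigma$ matrix by an $n^\sigma\times n$ matrix in characteristic zero, and let $\omega=\omega(1)$.

**Theorem 1.** *Fix $0<\sigma<1$, $1\le\delta\le2$, $\beta\ge1-\sigma+\omega(\sigma)$ and $\varepsilon>0$. Define*
$$\Phi(\Delta)=n^{(\beta-\delta)/2+\varepsilon}\,(n^\delta+\Delta)+\min\{n,\ n^{\sigma-1}\Delta\}^2 .$$
*There is a deterministic module that starts from any closed set, uses $O(n^{\beta+\varepsilon})$ setup time and space, and performs each preview and each commit in worst-case time*
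$$\tilde O\big(\min\{\,n\Delta,\ \Phi(\Delta),\ n^{\beta+\varepsilon}\}\big).$$
*It need not know $\Delta$ in advance. The same bounds hold for maintaining the reachability matrix of any $n$-vertex digraph under edge insertions, where $\Delta\ge1$ counts the entries that change.*

For numerical values we use the current rectangular bound
$$\omega(\sigma)\le 1+\sigma+\frac1{4\sigma}\qquad\left(\tfrac12\le\sigma\le1\right).\tag{1}$$
It is stated, with its original sources, in Alman et al. (2026, Eq. (1.1)).

**Corollary 1.1.** *Each of the following worst-case bounds is attained by some choice of parameters:*

*(i) $\tilde O(\min\{n\Delta,\ n^{0.684}(n+\Delta)\})$ for every operation;*

*(ii) $O(n^{1.652})$ for every operation with $\Delta=O(n)$;*

*(iii) for fixed $1\le\delta<3/2$ and $\varepsilon>0$, $O(n^{\tau(\delta)+\varepsilon})$ for every operation with $\Delta=O(n^\delta)$, where*
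$$\tau(\delta)=\frac{5\delta-2+\sqrt{(6-3\delta)^2+4}}{4}<2 .$$

*In each case, the setup and all commits together take $\tilde O(n^3)$ time.*

Breaking the quadratic bound does not depend on the recent inequality (1). The older bound $\omega<2.372$ (Vassilevska Williams et al., 2024) gives exponents $0.762$ in (i) and $1.729$ in (ii).

We do not improve Italiano's amortized bound. Also, a commit prepares for later labels, so it can be slower than a scan when $\Delta$ is very small or very large.

### 2.3 Computational Efficiency

By Proposition 1, the task is to maintain a reflexive transitive relation $R$. In this subsection we call its ground set $[n]=\{1,\dots,n\}$. Write $\mathrm{In}(a)=\{x:(x,a)\in R\}$ and $\mathrm{Out}(b)=\{y:(b,y)\in R\}$. Inserting $(a,b)\notin R$ and closing transitively *creates* exactly the pairs
$$(\mathrm{In}(a)\times\mathrm{Out}(b))\setminus R.\tag{2}$$

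We recover the sparse rows and columns of (2) from short sketches. Fix $\eta=\varepsilon/3$. The following routine combines expander peeling with the second-moment test for a single nonzero entry (cf. Xu and Hassibi, 2007; Ganguly and Majumder, 2006).

**Proposition 3.** *For $2\le K\le n$, one can construct in $\tilde O(n+K^{1+\eta})$ time a family $\mathcal I_K$ of $\tilde O(K^{1+\eta})$ subsets of $[n]$, with each point in $\tilde O(1)$ of them, that has the following property. Let $f:[n]\to\mathbb Z_{\ge0}$ be polynomially bounded. Given the moments*
$$m_r(I)=\sum_{y\in I}y^rf(y)\qquad(I\in\mathcal I_K,\ r=0,1,2),$$
*a decoder running in $\tilde O(K^{1+\eta})$ time either returns the support of $f$ or reports failure. It fails only if the support has more than $K$ points.*

Let $\kappa$ be the power of two with $n^{1-\sigma}\le\kappa<2n^{1-\sigma}$. We use the families $\mathcal I_2,\mathcal I_4,\dots,\mathcal I_\kappa$. For a relation $B$, viewed as a 0/1 matrix, its *tables* consist of the numbers
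$$T_{I,r}[x,c]=\sum_{y\in I}y^r\,(1-B[x,y])\,B[c,y]\tag{3}$$
for all $x,c\in[n]$, all $I$ in these families and $r=0,1,2$, together with the same numbers for $B^{\mathsf T}$.

**Proposition 4.** *The tables of any relation $B$ can be built in $O(n^{\beta+\varepsilon})$ time. When one pair is added to $B$, the resulting changes to the tables can be computed from $B$ alone in $\tilde O(n)$ time.*

Paying $\tilde O(n)$ per pair is too expensive for large $\Delta$, so some insertions will be left out of the tables for a while. We call these insertions *pending*. Let $E$ be the set of pairs they created, and put $B=R\setminus E$. Although $B$ need not be transitive, its tables still suffice.

**Proposition 5.** *Suppose we have the matrices $R$ and $B$, the tables of $B$, a list of the $\ell$ pending insertions, and a list of $E$. For any $(a,b)\notin R$, the $\Delta$ pairs in (2) can be listed in time*
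$$\tilde O\big(n^\eta(\ell+1)(n+\Delta)+|E|+\min\{n,\Delta/\kappa\}^2\big).$$

Theorem 1 follows by rebuilding the tables at a pace that keeps both $\ell$ and $|E|$ small.

## 3 Consequences for Active Learning of a Strict Order

### 3.1 Scoring All Queries at Once

The query strategies of Liang et al. score a candidate label by summing weights over its consequences. Let $W^+[u,v]$ and $W^-[u,v]$ be the weights of deducing a positive and a negative label for $(u,v)$. Both are zero on $H$, on the diagonal and outside the pool. Their uncertainty, committee and counting scores all have this form. Let $F^\pm[a,b]$ be the score of giving $(a,b)$ the label $\pm$.

**Theorem 2.** *Let $P$ and $N$ be the 0/1 matrices of $\preceq$ and $\nrightarrow$. On every unlabeled pair of distinct elements,*
$$F^-=PW^-P,$$
$$F^+=P^{\mathsf T}W^+P^{\mathsf T}+\big(PW^-N^{\mathsf T}+N^{\mathsf T}W^-P-PW^-P\big)^{\mathsf T}.$$
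*Hence all scores of a round can be computed with $O(n^{\omega+\varepsilon})$ arithmetic operations.*

### 3.2 Bounds on the Time per Label

The next reductions use the rollback and orthogonal-vectors techniques of Abboud and Vassilevska Williams (2014). See Jin and Xu (2022) for other dynamic lower bounds based on cliques.

**Theorem 3.** *Suppose a deterministic module starts from $H=\varnothing$ in time $S(n)$ and commits every label with $\Delta\le2n$ within $T(n)$ steps.*

*(i) A 4-clique in an $m$-vertex graph can be detected in time $O(S(n)+n^2T(n))$, where $n=4m+2$.*

*(ii) Suppose the module can also withdraw a committed label and list the changes, within $T(n)$ steps whenever at most $2n$ pairs change. Given three sets of $m$ vectors in $\{0,1\}^d$, one can then decide whether some $u,v,w$, one from each set, satisfy $\sum_i u_iv_iw_i=0$. The time is $O(S(n)+n^2+md\,T(n))$, where $n=2m+2d$.*

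By (i), a combinatorial version of Corollary 1.1(ii) would give a combinatorial $O(m^{4-\varepsilon})$ algorithm for 4-clique, contrary to the combinatorial clique hypothesis. By (ii), a version that allows withdrawals would solve the three-set orthogonal vectors problem in truly subcubic time for polylogarithmic $d$. That would refute the Strong Exponential Time Hypothesis (Williams, 2005).

## 4 Conclusion

The consequences of a label can be listed and stored in truly subquadratic worst-case time whenever there are at most $n^{3/2-\varepsilon}$ of them, while a whole run still takes $\tilde O(n^3)$ time. The results are asymptotic, and we make no claim about practical speed. Two questions remain: (i) whether the range of $\Delta$ extends to $n^{2-\varepsilon}$; (ii) whether the worst-case guarantee can be combined with $\tilde O(n)$ amortized time per label.

## A Supplemental Material

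### A.1 Proof of Proposition 1

No pair of $R_H$ leads from layer 2 to layer 1. Thus $R_H$ is transitive exactly when $\preceq$ is transitive and
$$x\preceq u,\ x\nrightarrow v\ \Longrightarrow\ u\nrightarrow v,\tag{4}$$
$$u\nrightarrow y,\ v\preceq y\ \Longrightarrow\ u\nrightarrow v.\tag{5}$$
Since $G$ is asymmetric, transitivity of $\preceq$ is rule 1.

Implication (4) is trivial for $x=u$. Otherwise it is rule 4 when $x=v$, and rule 2 when $x\ne v$. In the last case $u\ne v$, because $(x,u)$ and $(x,v)$ have different labels. Likewise, (5) is trivial for $v=y$, and otherwise it is rule 4 when $u=y$ and rule 3 when $u\ne y$. ∎

### A.2 Proof of Proposition 2

**Consistency.** The strict order $H^+$ agrees with $H$ and omits $(a,b)$. The transitive closure of $H^+\cup\{(a,b)\}$ is $H^+\cup(A_a\times D_b)$. No $(u,v)\in A_a\times D_b$ satisfies $u\nrightarrow v$, since (4) and (5) would give $a\nrightarrow b$. So this relation is irreflexive and also agrees with $H$. From now on, let $G$ be any strict order realizing $H$ and the chosen label.

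**Necessity.** A negative label adds $e_0=(a^1,b^2)$ to $R_H$. A positive label adds $e_1=(b^1,a^1)$ and $e_2=(b^2,a^2)$. With superscripts denoting layers, their rectangles $\mathrm{In}\times\mathrm{Out}$ in $R_H$ are
$$e_0:\quad D_a^1\times A_b^2,$$
$$e_1:\quad D_b^1\times\big(A_a^1\cup(D_a^-)^2\big),$$
$$e_2:\quad \big((A_b^-)^1\cup D_b^2\big)\times A_a^2 .$$
They encode exactly the labels in the statement. By Proposition 1, every closed superset of $H\cup\{(a,b)\}$ contains these labels. Applying this to the set of all pairs of distinct elements, which is closed, shows that the labels agree with $G$.

**Sufficiency.** In the negative case, adding the rectangle of $e_0$ gives a transitive relation by (2). In the positive case, a simple path using both new pairs must use $e_1$ first and then travel from $a^1$ to $b^2$ within $R_H$. This would mean $a\nrightarrow b$, which is false. Every simple path therefore uses at most one new pair, so adding the two rectangles gives a transitive relation. In both cases the enlarged label set is closed by Proposition 1. ∎

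### A.3 Proof of Proposition 3

We use the expander theorem of Guruswami et al. (2009) in the following form. For fixed $\eta>0$ and $2\le K\le n$, there is a bipartite multigraph with left side $[n]$, left degree $g=(\log n)^{O(1)}$ and at most $g^2K^{1+\eta}$ right vertices, in which every left set $X$ with $|X|\le K$ has at least $\frac34g|X|$ neighbors. Each neighbor of a left vertex is computable in polylogarithmic time.

Let $\mathcal I_K$ consist of the neighborhoods of the right vertices. Each point lies in between 1 and $g$ of them, and we store which ones. If $0<|X|\le K$, then some right vertex receives exactly one edge from $X$, since otherwise $X$ would have at most $g|X|/2$ neighbors. Hence $|X\cap I|=1$ for some $I\in\mathcal I_K$.

For each $I$,
$$m_0(I)m_2(I)-m_1(I)^2=\sum_{y,y'\in I,\ y<y'}f(y)f(y')(y-y')^2.$$
As $f\ge0$, the set $I$ contains exactly one support point if and only if $m_0(I)>0$ and this expression vanishes. That point is $m_1(I)/m_0(I)$, and its value is $m_0(I)$.

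The decoder keeps a list of the sets passing this test. It repeatedly takes one, records its point, subtracts that point's contribution from the at most $g$ sets containing it, and updates the list for those sets. Each step empties a set, so there are at most $|\mathcal I_K|$ steps, each of cost $\tilde O(1)$.

When the list is empty, the decoder succeeds if every $m_0(I)$ is zero, and fails otherwise. The sets cover $[n]$, so on success the whole support has been recorded. If the support has at most $K$ points, every nonempty remainder meets some set exactly once, so the decoder succeeds. ∎

### A.4 Proof of Proposition 4

The families contain $\tilde O(\kappa^{1+\eta})$ sets, of total size $\tilde O(n)$. Cut each set into as few pieces of size at most $\lceil n^\sigma\rceil$ as possible. This gives $\tilde O(\kappa^{1+\eta}+n^{1-\sigma})=\tilde O(n^{1-\sigma+\eta})$ pieces.

For fixed $r$, the contribution of one piece to (3) is a product of an $n\times\lceil n^\sigma\rceil$ matrix and an $\lceil n^\sigma\rceil\times n$ matrix, with $O(\log n)$-bit integer entries. It takes $\tilde O(n^{\omega(\sigma)+\eta})$ time. The total is $\tilde O(n^{\beta+2\eta})=O(n^{\beta+\varepsilon})$.

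Changing $B[p,q]$ affects (3) only if $q\in I$ and either $x=p$ or $c=p$. There are $\tilde O(n)$ such entries. In each, only the term $y=q$ changes, and the change can be read from $B$ in constant time. The tables of $B^{\mathsf T}$ are treated in the same way. ∎

### A.5 Proof of Proposition 5

**Representing the descendants.** Let $\Gamma$ consist of $b$ and every $b'\in\mathrm{Out}(b)$ for which some insertion $(a',b')$ is pending. Then $|\Gamma|\le\ell+1$. In $O((\ell+1)n)$ time compute
$$\mu(y)=\sum_{c\in\Gamma}B[c,y]\qquad(y\in[n]).$$
We claim that $\mu(y)>0$ if and only if $y\in\mathrm{Out}(b)$.

If $\mu(y)>0$, then $y\in\mathrm{Out}(b)$, because $\Gamma\subseteq\mathrm{Out}(b)$, $B\subseteq R$ and $R$ is transitive.

Conversely, let $y\in\mathrm{Out}(b)$. Among the $c\in\Gamma$ with $(c,y)\in R$, which include $b$, choose one for which $(c,y)$ entered $R$ earliest. Suppose that a pending insertion $(a',b')$ created $(c,y)$. Then $(c,a')$ and $(b',y)$ were in $R$ before that insertion. The path $b,c,a',b'$ shows that $b'\in\Gamma$, and $(b',y)$ is older than $(c,y)$. This contradicts the choice of $c$. Hence $(c,y)\in B$, and the claim follows.

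**Computing the moments.** For $x\in\mathrm{In}(a)$, put
$$f_x(y)=\mu(y)\,(1-R[x,y])\ge0.$$
By the claim, the support of $f_x$ is row $x$ of (2). Call its size $\Delta_x$. Since $R$ is the disjoint union of $B$ and $E$,
$$\sum_{y\in I}y^rf_x(y)=\sum_{c\in\Gamma}T_{I,r}[x,c]\ -\sum_{y\in I:\ (x,y)\in E}y^r\mu(y).\tag{6}$$
Group $E$ into rows $E_x$ in $O(n+|E|)$ time. Each pair of $E_x$ contributes to $\tilde O(1)$ moments. Thus (6) gives all moments of $f_x$ for $\mathcal I_K$ in time $\tilde O((\ell+1)K^{1+\eta}+|E_x|)$.

**Decoding.** For each $x\in\mathrm{In}(a)$, run the decoder with $K=2,4,\dots,\kappa$, stopping at the first success. Failure at $K$ implies $\Delta_x>K$, so every value tried is at most $2\Delta_x+2$. Since $\sum_x\Delta_x=\Delta$, all rows together cost
$$\tilde O\big(n^\eta(\ell+1)(n+\Delta)+|E|\big).$$
Call a row *heavy* if every attempt fails. A heavy row has $\Delta_x>\kappa$, so there are at most $\min\{n,\Delta/\kappa\}$ of them.

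Now reverse all pairs and repeat the procedure with the tables of $B^{\mathsf T}$. At the same cost, this recovers every column of (2) except at most $\min\{n,\Delta/\kappa\}$ heavy ones.

Output the decoded rows, and then the entries of decoded columns that lie in heavy rows. Every remaining pair lies in both a heavy row and a heavy column. Test these at most $\min\{n,\Delta/\kappa\}^2$ cells directly against $R$. Each pair of (2) is output exactly once. ∎

### A.6 Proof of Theorem 1

We first maintain a reflexive transitive relation $R$ on $[n]$, which proves the statement about digraphs. Insertions already in $R$ are ignored. We may assume that $n$ is large enough that $2\le\kappa\le n$.

Put $\lambda=n^\delta$ and $t=n^{(\beta-\delta)/2}$. Then $t^2\lambda=n^\beta$, and $t\ge1$ because $\beta\ge2$. An insertion that creates $\Delta$ pairs has *weight* $w=\lambda+\Delta$. Once its pairs have been listed, we declare it *eager* if
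$$n\Delta\le n^\varepsilon\,t\min\{w,t\lambda\},\tag{7}$$
and *lazy* otherwise.

#### A.6.1 Versions

With each pair of $R$ we store its creation time and whether its insertion was lazy. We also keep chronological lists of the lazy insertions and of the pairs they created.

A *version* is specified by a start time $\theta$. Its pending insertions are the lazy insertions after $\theta$. They determine its sets $E$ and $B=R\setminus E$, and their total weight is its *lag*. Membership in $B$ can be tested in constant time. The pending insertions and $E$ are suffixes of our lists.

At time $\theta$ we have $B=R$, and afterwards only eager insertions change $B$. A version stores the tables of $B$ as the sum of two arrays.

- The *base* holds the tables of $R$ as it was at time $\theta$. The creation times give access to that relation, so the base can be built gradually while $R$ changes.
- The *increment* holds all changes since $\theta$. By Proposition 4 it can be updated before the base is finished. Each cell records the last version that wrote to it and counts as zero for any other version, so starting a version takes constant time.

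We keep two versions and reuse their memory. The *active* version has a finished base, and the base of the *next* version is under construction. Setup allocates the arrays, constructs the families and builds the first active version in $O(n^{\beta+\varepsilon})$ time. It then starts a next version.

#### A.6.2 Maintenance

After the pairs of an insertion have been listed, we proceed as follows.

1. **Eager insertion.** Add its pairs to $R$ one at a time, updating both increments by Proposition 4. This costs $\tilde O(n\Delta)$.
2. **Lazy insertion with $w<t\lambda$.** Add its pairs to $R$ and to the lists. Run the construction of the next base for a fraction $w/(t\lambda)$ of its $O(n^{\beta+\varepsilon})$ time bound, which costs $O(n^\varepsilon tw)$. If the lag of the next version has reached $t\lambda$, its base is finished. In that case make it active and start a new next version.
3. **Lazy insertion with $w\ge t\lambda$.** Add its pairs to $R$ and to the lists, and discard both versions. Build a new active version in full and start a new next version. This costs $O(n^{\beta+\varepsilon})=O(n^\varepsilon t\cdot t\lambda)$.

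By (7), maintenance in all three cases takes time
$$\tilde O\big(\min\{n\Delta,\ n^\varepsilon t(\lambda+\Delta),\ n^{\beta+\varepsilon}\}\big).\tag{8}$$

Between operations, the next version has lag below $t\lambda$. A version therefore has lag below $2t\lambda$ when it is activated in case 2, and lag zero when it is activated in case 3 or at setup. From its activation on, its lag grows by exactly the lag of the new next version. So between operations the active version has lag below $3t\lambda$. Every weight is $\lambda$ plus the number of pairs created, which gives
$$\ell<3t,\qquad |E|<3t\lambda.\tag{9}$$

#### A.6.3 Listing

Apply Proposition 5 to the active version. By (9) and $\lambda\ge n$, it lists (2) in time $\tilde O(\Phi(\Delta))$.

We also run a direct scan. By transitivity, a created pair $(x,y)$ has $(x,b)\notin R$ and $(a,y)\notin R$. The rows $x\in\mathrm{In}(a)$ and columns $y\in\mathrm{Out}(b)$ with these properties can be found in $O(n)$ time. Each contains a created pair, namely $(x,b)$ or $(a,y)$. The scan therefore costs $O(n+\min\{n,\Delta\}^2)=O(\min\{n\Delta,n^2\})$.

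Alternate the steps of the two procedures and keep the output of the first to finish. Neither changes the stored structure or needs to know $\Delta$. Together with (8), this gives the claimed bound for previewing and for performing an insertion.

#### A.6.4 From Reachability to Labels

Apply the structure to $R_H$, which has $2n$ elements. By Section A.2, a negative label is the insertion of $e_0$, and a positive label is the insertion of $e_1$ followed by $e_2$. The same section shows that the preview of a positive label is the union of the previews of $e_1$ and $e_2$ in the unchanged relation. Duplicates are removed by radix sort in $O(n+\Delta)$ time.

Each of these insertions creates pairs inside at most one layer, representing distinct new positive labels, and pairs between the layers, representing distinct new negative labels. It thus creates at most $\Delta$ pairs. The time bound is nondecreasing in $\Delta$, and replacing $n$ by $2n$ changes only constants. ∎

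### A.7 Proof of Corollary 1.1

By (1), we may take $\beta=2+1/(4\sigma)\le5/2$ whenever $\sigma\ge1/2$. We apply Theorem 1 with sufficiently small $\varepsilon$.

For (i), take $\delta=1$ and $\sigma=(1+\sqrt3)/4<0.684$. Then $(\beta-1)/2=\sigma$. Also $\min\{n,n^{\sigma-1}\Delta\}^2\le n^\sigma\Delta$. Hence $\Phi(\Delta)=O(n^{\sigma+\varepsilon}(n+\Delta))$.

For (iii), let $\sigma$ be the positive solution of $4\sigma-1/(4\sigma)=6-3\delta$. It lies in $(1/2,1)$. For $\Delta=O(n^\delta)$, the two terms of $\Phi$ have exponents at most $(\beta+\delta)/2+\varepsilon$ and $2(\delta+\sigma-1)$. The choice of $\sigma$ gives
$$\frac{\beta+\delta}2=2(\delta+\sigma-1)=\tau(\delta).$$
This is less than 2, because $\beta\le5/2$ and $\delta<3/2$. Part (ii) is the case $\tau(1)=(3+\sqrt{13})/4<1.652$.

The values of $\Delta$ over all commits sum to at most $n^2$. The bound $\tilde O(n\Delta)$ therefore gives $\tilde O(n^3)$ in total.

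Without (1), splitting into square blocks gives $\omega(\sigma)\le2(1-\sigma)+\sigma\omega$, so we may take $\beta=3-\sigma(3-\omega)$. With $\delta=1$, the choice $\sigma=2/(5-\omega)$ gives exponent $2/(5-\omega)<0.762$ in (i). The choice $\sigma=4/(7-\omega)$ gives exponent $8/(7-\omega)<1.729$ in (ii). ∎

### A.8 Proof of Theorem 2

The entry $(PW^-P)[a,b]$ sums $W^-$ over $D_a\times A_b$, and $(P^{\mathsf T}W^+P^{\mathsf T})[a,b]$ sums $W^+$ over $A_a\times D_b$. The $(b,a)$ entries of $PW^-N^{\mathsf T}$ and $N^{\mathsf T}W^-P$ sum $W^-$ over $D_b\times D_a^-$ and $A_b^-\times A_a$, respectively.

Rule 4 gives $D_b\subseteq A_b^-$ and $A_a\subseteq D_a^-$. The last two rectangles therefore intersect in $D_b\times A_a$, whose weight is $(PW^-P)[b,a]$. The formulas follow from Proposition 2 and inclusion–exclusion. ∎

### A.9 Proof of Theorem 3

Both reductions use only positive labels. By Proposition 1, the closure of such labels consists of their transitive closure, labeled positive, and its reverse, labeled negative. An operation that changes at most $n$ positive pairs therefore finishes within $T(n)$ steps.

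**Part (i).** Create elements $x_u,y_u,a_u,b_u$ for every vertex $u$, and two further elements $r,r'$. Commit the following labels:

- $(x_u,y_v)$ whenever $u,v$ are nonadjacent, including $u=v$;
- $(x_u,a_c)$ and $(b_c,y_u)$ whenever $u,c$ are adjacent;
- $(r,y_u)$ and $(x_u,r')$ for every $u$.

There is no path of length two, so each commit creates one positive pair. These labels and all later ones are consistent, since they go forward in the sequence of classes $\{x_u\}$, $\{a_u\}\cup\{r'\}$, $\{b_u\}\cup\{r\}$, $\{y_u\}$.

Consider each vertex $w$ in turn. Commit $(x_u,r)$ and $(r',y_u)$ for all $u$ nonadjacent to $w$, including $w$ itself. Each of these commits creates positive pairs in only one row or one column. Afterwards, $(x_u,y_v)$ is unlabeled exactly when $u,v,w$ form a triangle.

For each neighbor $c$ of $w$, run the commit of $(a_c,b_c)$ for at most $T(n)$ steps. It creates a pair $(x_u,y_v)$ exactly when $u,v,w,c$ form a 4-clique. If it creates no such pair, its positive pairs lie in row $a_c$ or column $b_c$ and number at most $2m+1\le n$, so it finishes in time. Thus the edge $wc$ lies in a 4-clique if and only if the commit overruns or reports some $(x_u,y_v)$.

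Using a log of memory writes, undo each test, and undo the labels for $w$ before moving to the next vertex. In total there are $O(n^2)$ commits, each run for at most $T(n)$ steps.

**Part (ii).** Create $x_u$ and $y_v$ for the vectors of the first two sets, and $p_i,q_i$ for $i\le d$. Commit all pairs $(p_i,q_i)$, then all $(x_u,p_i)$ with $u_i=1$, and then all $(q_i,y_v)$ with $v_i=1$. Each commit creates positive pairs in only one row or one column. If some $(x_u,y_v)$ is still unlabeled, then $u$ and $v$ are orthogonal, and we answer yes.

Otherwise, for each $w$ in the third set, withdraw the labels $(p_i,q_i)$ with $w_i=0$ one at a time, allowing $T(n)$ steps for each. A pair $(x_u,y_v)$ disappears during this process exactly when $\sum_i u_iv_iw_i=0$. A withdrawal that removes no such pair removes at most $2m+1\le n$ positive pairs, all in row $p_i$ or column $q_i$, so it finishes in time.

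We therefore answer yes if a withdrawal overruns or reports some $(x_u,y_v)$. If none does, we commit the withdrawn labels again in reverse order, which restores the same small sets of pairs, and move to the next $w$. We answer no after the last $w$. This uses $O(md)$ operations and one $O(n^2)$ scan. ∎
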